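\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{The Price of Obvious Constraints in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mare\v{c}ek, Richt\'arik, and Tak\'a\v{c} complete a matrix by fitting a product of two factors and penalising unobserved entries that leave the known range $[0,1]$. We study how wide the factors must be for every local minimum to be accurate, when a rank-$s$ matrix is sampled without noise at a fixed rate $p$ and its dimensions tend to infinity. For a fixed accuracy, width $O(p^{-2+4/(s+2)})$ suffices. This is polynomially less than the $p^{-2}$ given by condition-number arguments. Conversely, for every fixed $s\ge 5000$ and all small $p$, we construct instances that have, at some width above $p^{-2+10^4/s}$, a local minimum with error at least a constant depending only on $s$. The method of Mare\v{c}ek et al.\ never escapes when started near it. For large $s$ and a small fixed error tolerance, the critical width is hence $p^{-2+\Theta(1/s)}$.
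\end{abstract}

\section{Motivation}

A partially observed matrix $X$ of rank $s$ is commonly completed by fitting a product $LR$ to the observations. We call the inner dimension $r\ge s$ of the product its \emph{width}. In images and ratings, the range of the entries is known as well, and it is natural to use it \cite{KIP}. Mare\v{c}ek, Richt\'arik, and Tak\'a\v{c} \cite{MRT} do so by adding squared penalties for violated bounds, which they minimise by a coordinate-descent method, MACO. Their convergence theorem gives monotonicity and approximate stationarity. Their experiments show that even the obvious bounds $0\le (LR)_{ij}\le 1$ improve in-painting. It is tempting to expect that, under random sampling, stationarity can be strengthened to recovery.

Without the bounds, this expectation is well founded. The expected loss is then a multiple of $\|LR-X\|_F^2$, which has no spurious local minima \cite{BH}. The sampled loss, with suitable regularisers, inherits this at width $s$ when $X$ is incoherent and the sampling rate is at least polylogarithmic in the dimension, divided by the dimension \cite{GLM,GJZ}. Spurious minima are known to arise from adversarial observation patterns \cite{CG,YZLS} and from sign constraints on the factors \cite{ZhangNN}.

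The closest results concern general losses with condition number $\kappa$. Zhang \cite{Zhang} showed that width $r>s(\kappa-1)^2/4$ removes spurious minima in the symmetric case. Ouyang, Pong, and Yue \cite{OPY} and McRae and Zhang \cite{MZ} obtained the same threshold for regularised asymmetric products, and showed by specially designed quadratic losses that it is sharp. With sampling rate $p$, the expected loss of \cite{MRT} has curvature $p$ inside the range and $1$ outside it. This theory hence suggests a width of order $s/p^2$. It does not say whether the obvious bounds really need any extra width, or whether they need that much.

We show that, for a fixed accuracy, they need less, but for large $s$ only slightly less. Fix $s$ and the accuracy, let the dimensions grow, and then let $p\to0$.
\begin{itemize}
\item Width $O(p^{-2+4/(s+2)})$ makes every local minimum accurate (Theorem~\ref{thm:upper}). No incoherence regulariser is needed.
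\item For $s\ge5000$, there are instances and widths above $p^{-2+10^4/s}$ at which MACO can be trapped, with an error that does not decrease with $p$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). The sampling is uniform, there is no noise, and $X$ satisfies all the bounds strictly.
\end{itemize}
The construction is the main contribution. It shows that the convergence theorem of \cite{MRT} cannot be strengthened to recovery from an arbitrary starting point, even with an almost quadratic width. We have not optimised the constants.

\section{The Problem}

We work in the in-painting setting of \cite{MRT}, with random observations.

\begin{assumption}\label{ass}
The matrix $X\in[0,1]^{m\times n}$ has rank at most $s$. Each position belongs to the set $\sE$ independently with probability $p\in(0,1)$, and the entries in $\sE$ are observed exactly. Further, $r\ge\max\{s,2\}$ and $\mu>0$.
\end{assumption}

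Let $\cl(y)$ be the point of $[0,1]$ nearest to $y$, applied entrywise to matrices. For $L\in\R^{m\times r}$ and $R\in\R^{r\times n}$, the objective of \cite{MRT} is
\[
f(L,R)=\tfrac\mu2\|L\|_F^2+\tfrac\mu2\|R\|_F^2+F(LR),
\]
where
\[
F(Y)=\tfrac12\sum_{(i,j)\in\sE}(Y_{ij}-X_{ij})^2+\tfrac12\sum_{(i,j)\notin\sE}(Y_{ij}-\cl Y_{ij})^2 .
\]
The gradient of $F$ is $1$-Lipschitz, and the expectation of $F$ is
\[
\Phi(Y)=\tfrac p2\|Y-X\|_F^2+\tfrac{1-p}2\|Y-\cl Y\|_F^2 .
\]
We measure accuracy by $\err(L,R)=\|LR-X\|_F/\sqrt{mn}$. We write $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $\one[\cdot]$ for an indicator.

A step of MACO moves one entry of $L$ or $R$ by minus the partial derivative of $f$, divided by a Lipschitz constant of that derivative. Steps made in parallel concern different rows of $L$, or different columns of $R$, and do not interact. Consequently, the iterates are joined by a polygonal path on which $f$ never exceeds its initial value. This is the only property of MACO that we use.

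The penalties make the sampling error uniformly small. We prove this by counting sign patterns, as in \cite{SAJ}.

\begin{lemma}\label{lem:sample}
There is an absolute constant $C_0$ such that, with probability at least $1-e^{-(m+n)}$, every $Y$ of rank at most $2r$ satisfies
\[
\|\nabla F(Y)-\nabla\Phi(Y)\|\le\nu:=C_0\sqrt{r(m+n)\log(m+n)} .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator matrix of $\sE$, and let $B_t=(\one[Y_{ij}>t])_{ij}$. Then
\[
\nabla F(Y)-\nabla\Phi(Y)=(\chi-p)\circ(\cl Y-X)=\int_0^1(\chi-p)\circ(B_t-X)\,dt .
\]
For almost all $t$, the numbers $Y_{ij}-t$ are non-zero. They are quadratic polynomials in $\ell=2r(m+n)+1$ variables. By Warren's theorem \cite{Warren}, $M\ge\ell$ such polynomials have at most $(8eM/\ell)^\ell$ patterns of non-zero signs; for $M<\ell$ there are at most $2^\ell$. Hence only $\exp(O(r(m+n)\log(m+n)))$ matrices $B_t$ matter.

For a fixed such matrix $B$ and fixed unit vectors $u,v$, Hoeffding's inequality bounds the probability of $u^T((\chi-p)\circ(B-X))v>z$ by $e^{-2z^2}$. The operator norm is at most twice the maximum over $\frac14$-nets of the two spheres, which contain at most $9^{m+n}$ pairs. A union bound completes the proof.
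\end{proof}

\section{The Upper Bound}

A local minimiser can be inaccurate only if all $r$ singular values of $LR$ are large. This part of the argument is standard; cf.\ \cite{HLB,OPY}. The gain comes from observing that the columns of $LR$ depend on those of $X$ in a non-expansive way. The singular values then decay as they do for Lipschitz latent-variable models \cite{Chatterjee}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $1-e^{-(m+n)}$, every local minimiser of $f$ satisfies
\[
\err(L,R)\le\frac{13\sqrt s}{p\,r^{1/2+1/s}}+\frac{5\sqrt r\,(\mu+\nu)}{p^2\sqrt{mn}} .
\]
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:sample}. Let $Y=LR$, $G=\nabla F(Y)$, and $\lambda=\mu+\nu$. Stationarity gives $GR^T=-\mu L$ and $L^TG=-\mu R$, whence $L^TL=RR^T$. If $Y=U\Sigma V^T$ is a thin singular value decomposition, it follows that $L$ and $R^T$ have the column spaces of $U$ and $V$, and that
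\[
G=-\mu UV^T+H,\qquad U^TH=0,\quad HV=0 .
\]
Thus $\nabla\Phi(Y)=H+E$ with $\|E\|\le\lambda$. Let $\sigma$ be the least eigenvalue of $L^TL$, with unit eigenvector $z$. If $\sigma>0$, then $Y$ has $r$ singular values of size at least $\sigma$.

Suppose $H\ne0$, and choose unit singular vectors $a,b$ with $a^THb=-\|H\|$. Since $\nabla F$ is $1$-Lipschitz,
\[
f(L+taz^T,R+tzb^T)-f(L,R)\le t^2(\mu-\|H\|+\sigma)+O(|t|^3).
\]
Hence $\|H\|\le\mu+\sigma$ in all cases.

Put $D=Y-X$. As $X\in[0,1]^{m\times n}$, we have $\langle Y-\cl Y,D\rangle\ge0$, and so $p\|D\|_F^2\le\langle H+E,D\rangle$. The matrix $D$ has rank at most $2r$. Its part $(I-UU^T)D(I-VV^T)$, which is all that $H$ sees, has rank at most $s$. Therefore
\begin{equation}\label{eq:error}
p\|D\|_F\le\sqrt s\,(\mu+\sigma)+\sqrt{2r}\,\lambda\le\sqrt s\,\sigma+3\sqrt r\,\lambda .
\end{equation}

It remains to bound $\sigma$. Let $\tilde X=X+UU^TE/p$, and denote columns by $y_j$ and $\tilde x_j$. Every column of
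\[
p(Y-\tilde X)+(1-p)(Y-\cl Y)=H+(I-UU^T)E
\]
is orthogonal to the column space of $Y$. Subtract two such columns and take the inner product with $y_j-y_{j'}$. Since $y\mapsto y-\cl y$ is non-decreasing, we obtain
\begin{equation}\label{eq:lip}
\|y_j-y_{j'}\|\le\|\tilde x_j-\tilde x_{j'}\| .
\end{equation}

The columns of $X$ lie in a ball of radius $\sqrt m$ and dimension at most $s$. Let $k=\lfloor r/2\rfloor\ge r/3$. By the volume bound for coverings, the columns can be divided into at most $k$ classes, each lying in a ball of radius $3k^{-1/s}\sqrt m\le9r^{-1/s}\sqrt m$. Let $M$ be the orthogonal projection that averages within classes. The variance within a class is half the mean squared distance between its members, so \eqref{eq:lip} gives
\[
\|Y(I-M)\|_F\le\|\tilde X(I-M)\|_F\le9r^{-1/s}\sqrt{mn}+\sqrt r\,\lambda/p .
\]
Since $YM$ has rank at most $k$, the left-hand side is at least $\sigma\sqrt{r/2}$. Substituting the resulting bound on $\sigma$ into \eqref{eq:error} proves the claim.
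\end{proof}

\section{The Construction}

We first build $N\times N$ matrices $X_0$ and $Y_0$ such that $Y_0$ is a strict local minimiser of the expected loss for $X_0$. Almost all of the rank of $Y_0$ is spent on a faint pattern that does not appear in $X_0$. Two families of violated bounds keep it there. A very sparse family supplies the force that balances the gradient. A dense family, violated only slightly, supplies the curvature.

Fix an integer $d\ge3$. Let $q$ be a prime, sufficiently large in terms of $d$, and let $p\le q^{-2d-7}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ until Section~\ref{sec:final}.

Until then, we also regard matrices as kernels with respect to the uniform probability measure on the indices. Thus matrix products and inner products use averages in place of sums, and $\rms{M}^2=\langle M,M\rangle$. Ranks are unchanged, and singular values are divided by $N$. We write $\diag(u)$ for multiplication by $u$. We shall use the Schur test: if all row and column means of $(|M_{ij}|)$ are at most $b$, then $\|M\|\le b$. The expected loss becomes
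\[
\phi(Y)=\tfrac p2\rms{Y-X_0}^2+\tfrac{1-p}2\rms{Y-\cl Y}^2 .
\]

\subsection{The Pattern and the Test}

Let $Q=4q^2$. A row is a tuple $(x,a,g,e,\alpha,w)$ with
\begin{gather*}
x=(x_1,\dots,x_d),\quad x_k\in\{0,\dots,q-1\}^4,\qquad a\in\mathbb Z_q,\qquad g\in\mathbb Z_3,\\
e\in\{\pm1\},\qquad\alpha\in\{0,\dots,Q-1\}^d,\qquad w\in\{\pm1\}^2 .
\end{gather*}
A column is such a tuple with primes. We call $(x,a,g,e)$ the \emph{coarse} coordinates and $(\alpha,w)$ the \emph{fine} ones. Let $\Pi$ be the projection that averages over the fine coordinates. Put $\Delta=\one[g=g']$, $\bar\Delta=1-\Delta$, and $\gamma_k=w_kw_k'$ for $k=1,2$.

The pattern is
\[
A=\one[\,x\cdot x'+a+a'\equiv0\pmod q\,],\qquad A_0=A-1/q .
\]
With $\omega=\exp(2\pi\mathrm i/q)$, we have $A_0=\frac1q\sum_{k=1}^{q-1}\omega^{k(x\cdot x'+a+a')}$. The summands are Fourier transforms on $\mathbb Z_q^{4d}$, acting on mutually orthogonal subspaces. Hence $A_0$ has rank $(q-1)q^{4d}$, and all its non-zero singular values equal
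\[
\sigma_0=q^{-2d-1}.
\]
Its row and column spaces consist of the functions of $(x,a)$ that have mean zero in $a$. Let $P_A$ be the projection onto this space.

Next comes a matrix of bounded rank that detects $A$ whenever $\alpha'-\alpha$ guesses the $d$ partial inner products correctly. It uses the many point--hyperplane incidences in an integer grid, as in Elekes's example \cite{Elekes}. Put
\begin{gather*}
t_k=\frac{x_k\cdot x_k'+\alpha_k-\alpha_k'}{Q},\qquad
\psi=\frac{2\pi}q\Big(a-\sum_k\alpha_k\Big)+\frac{2\pi}q\Big(a'+\sum_k\alpha'_k\Big),\\
T=\frac14-\frac1{16d+8}\Big(\sum_{k=1}^dt_k^2(t_k-1)^2+1-\cos\psi\Big).
\end{gather*}

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(i)] Every entry of $T$ either equals $\frac14$ or lies in $[0,\frac14-\Omega(q^{-4})]$.
\item[(ii)] Fix all coordinates but $\alpha,\alpha'$. If $A=0$, no pair $(\alpha,\alpha')$ has $T=\frac14$. If $A=1$, the pairs with $T=\frac14$ form a perfect matching.
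\item[(iii)] $T$ has rank $\tau\le125d+3$, and its non-zero singular values are $\Omega(1)$. The projections onto its row and column spaces have entries $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $t_k$ is a multiple of $1/Q$ in $(-1,2)$. Thus $t_k^2(t_k-1)^2$ vanishes if $t_k$ is an integer, and otherwise lies in $[1/(4Q^2),4]$. Also, $1-\cos\psi$ is zero or lies in $[8/q^2,2]$. This gives (i).

All $t_k$ are integers exactly when $\alpha_k'-\alpha_k\equiv x_k\cdot x_k'\pmod Q$ for all $k$, which defines a perfect matching. Since $q$ divides $Q$, on this matching $\cos\psi=1$ if and only if $A=1$. This gives (ii).

For (iii), describe a row by $x/q$, $\alpha/Q$, and its summand in $\psi$, and a column likewise. In these variables, $T$ is a continuous kernel on $[0,1]^{5d}\times S^1$ that does not depend on $q$. The $k$-th term of the sum has degree at most $4$ in five row variables, and there are $125$ such non-constant monomials. The kernel is hence $\sum_{l\le\tau}\beta_l\otimes\beta_l'$, with $\tau\le125d+3$ and two linearly independent families of continuous functions. As $q\to\infty$, the rows and the columns become uniformly distributed on the domain. Both Gram matrices therefore converge to positive definite limits, and (iii) follows.
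\end{proof}

\subsection{The Local Minimiser}

Set
\[
\delta=q^{-5},\quad\theta=\frac p{1-p},\quad\lambda_0=\frac\delta{4q},\quad\lambda_1=\frac{3\delta+\lambda_0}2,\quad\lambda_2=4Q^d\lambda_1 .
\]
Note that $\theta\lambda_2=O(q^{-7}\delta)$. Define
\[
K=\begin{cases}
-\theta\lambda_0,&g=g',\ e=e',\\
1-\delta+\theta\lambda_0,&g=g',\ e\ne e',\\
\frac14-\delta-\theta\lambda_2,&g\ne g',
\end{cases}
\qquad\quad Z=\bar\Delta\circ T\circ\frac{\gamma_1+\gamma_2}2,
\]
and
\begin{equation}\label{eq:Y}
Y_0=\delta A+K+Z=\delta A_0+K_1+Z,\qquad K_1=K+\delta/q .
\end{equation}
The three terms on the right have mutually orthogonal column spaces and mutually orthogonal row spaces. Indeed, $K_1$ depends only on $(g,e;g',e')$, and $\Pi Z=Z\Pi=0$.

As $q\to\infty$, the $6\times6$ matrix $K_1$ tends to $\frac12\Delta+\frac14\bar\Delta-\frac12ee'\Delta$, which is non-singular. Let $P_K$ be the projection onto the functions of $(g,e)$.

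The matrix $Z$ is a tensor product, and $\bar\Delta$ is a non-singular $3\times3$ matrix. So $Z$ has rank $6\tau$. Its column space consists of functions that do not depend on $e$, and it is closed under multiplication by functions of $g$. The same holds for its row space. By Lemma~\ref{lem:test}(iii), the projections $P_Z,P_Z'$ onto these spaces have entries $O(1)$, and their entries vanish when $g\ne g'$.

We conclude that $Y_0$ has rank
\[
r=(q-1)q^{4d}+6+6\tau,
\]
and that the pseudoinverses satisfy $\|K_1^++Z^+\|\le C_1$ for some $C_1\ge1$ depending only on $d$. Fix $\xi=1/(20C_1)$.

By Lemma~\ref{lem:test}, no entry of $Y_0$ equals $0$ or $1$. The set $\sA$ of entries outside $[0,1]$ consists of three parts:
\begin{center}
\begin{tabular}{ll}
$g=g'$, $e=e'$, $A=0$: & $Y_0=-\theta\lambda_0$;\\
$g=g'$, $e\ne e'$, $A=1$: & $Y_0=1+\theta\lambda_0$;\\
$g\ne g'$, $T=\frac14$, $\gamma_1=\gamma_2=-1$: & $Y_0=-\theta\lambda_2$.
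\end{tabular}
\end{center}
We call the entries in the first two parts \emph{pins}. Let $S$ equal $\lambda_2$ on the third part and $0$ elsewhere. Then
\begin{equation}\label{eq:Lambda}
\Lambda:=(\cl Y_0-Y_0)/\theta=\lambda_0\Delta\circ(\one[e=e']-A)+S .
\end{equation}
For fixed coarse coordinates with $g\ne g'$ and $A=1$, the support of $S$ is a perfect matching on the $4Q^d$ fine values. For all other coarse coordinates it is empty. Hence
\[
\Pi S=S\Pi=\bar S:=\lambda_1\bar\Delta\circ A .
\]

\subsection{The True Matrix}

We now choose $X_0$ to make $Y_0$ stationary. Put
\begin{gather*}
S_\perp=(I-P_Z)(S-\bar S)(I-P_Z'),\qquad S_Z=S-\bar S-S_\perp,\\
h=\delta+\lambda_0\Delta-\lambda_1\bar\Delta=\tfrac12(\delta+\lambda_0)(3\Delta-1).
\end{gather*}
The matrices $S$ and $\bar S$ vanish when $g=g'$, and their row and column means are $O(\delta/q)$. Thus $S_Z$ also vanishes when $g=g'$, and its entries are $O(\delta/q)$. Define
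\begin{equation}\label{eq:X}
X_0=K-\lambda_0\Delta\circ\one[e=e']+h/q+Z-S_Z+\xi\,\bar\Delta\circ\gamma_1\gamma_2 .
\end{equation}

\begin{lemma}\label{lem:X}
The matrix $X_0$ has entries in $(0,1)$ and rank at most $1500d+45$. Moreover, $\rms{Y_0-X_0}\ge\xi/2$.
\end{lemma}

\begin{proof}
The first three terms of \eqref{eq:X} together have rank at most $6$, and the last has rank $3$. The matrix $Z-S_Z$ is the sum of $-(S-\bar S)P_Z'$ and a matrix whose columns lie in the column space of $Z$. The total rank is at most $12\tau+9\le1500d+45$.

For $g=g'$, the entries are
\[
-(1+\theta)\lambda_0+(\delta+\lambda_0)/q\qquad\text{and}\qquad1-\delta+\theta\lambda_0+(\delta+\lambda_0)/q,
\]
both in $(0,1)$. For $g\ne g'$, they are $\frac14+\frac12T(\gamma_1+\gamma_2)+\xi\gamma_1\gamma_2+O(\delta)$. This lies within $O(\delta)$ of $[\xi,\frac12+\xi]$ if $\gamma_1=\gamma_2$, and of $\frac14-\xi$ otherwise.

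Finally, every entry of $Y_0-X_0+\xi\bar\Delta\circ\gamma_1\gamma_2$ is $O(\delta)$, while $\rms{\bar\Delta}=\sqrt{2/3}$.
\end{proof}

By \eqref{eq:Y}--\eqref{eq:X}, the gradient of $\phi$ at $Y_0$ is $p(Y_0-X_0-\Lambda)=pH$, where
\[
H=H_c+H_f,\qquad H_c=A_0\circ h,\qquad H_f=-S_\perp-\xi\bar\Delta\circ\gamma_1\gamma_2 .
\]
The rows and columns of $H_c$ are functions of the coarse coordinates, with mean zero in $a$ and also in $g$. Those of $H_f$ are annihilated by $\Pi$ and are orthogonal to those of $Z$. Hence
\begin{equation}\label{eq:normal}
H^TY_0=0,\qquad Y_0H^T=0 .
\end{equation}
Note also that $H_f$ does not depend on $e$ or $e'$.

We record the estimates needed below. The kernel $3\Delta-1$ is an orthogonal projection. The absolute values of the entries of $S_\perp=S-\bar S-S_Z$ have row and column means $O(\delta/q)$. By the Schur test, and since $\sigma_0\le\delta/q$,
\begin{equation}\label{eq:norms}
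\|H_c\|=\tfrac12(\delta+\lambda_0)\sigma_0,\qquad\|H\|,\|H_f\|\le\xi,\qquad\|H_f\circ A_0\|=O(\delta/q).
\end{equation}
For the last bound, we used that $\bar\Delta\circ\gamma_1\gamma_2\circ A_0$ is a tensor product of norm at most $\sigma_0$. Each row and column of $S$ has mean square $O(\lambda_2\delta/q)$. Therefore each row and column of $H_f$ has root mean square at most
\begin{equation}\label{eq:rows}
\Theta=O(1+\delta q^d).
\end{equation}

\subsection{The Curvature}

The danger is that $\|H\|$ is far larger than the least non-zero singular value $\delta\sigma_0$ of $Y_0$. Without the penalties, exchanging a component of $A_0$ for a component of $H$ would decrease the loss. The next lemma shows that the pins obstruct all such exchanges, apart from a rescaling of the rows and columns of $A_0$.

Let $P_Y=P_A+P_K+P_Z$ and $P_Y'=P_A+P_K+P_Z'$. Call $D$ \emph{tangent} if $(I-P_Y)D(I-P'_Y)=0$. Write $\|D\|_\sA=\rms{D\circ\one_\sA}$.

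\begin{lemma}\label{lem:pins}
For every tangent $D$ there are matrices $U_1=U_1P_A$ and $U_1'=P_AU_1'$, and vectors $u,u'$, such that
\begin{align*}
H_f^TDP_A&=H_f^T\big(U_1+\diag(u)A_0\big),\\
P_ADH_f^T&=\big(U_1'+A_0\diag(u')\big)H_f^T .
\end{align*}
They satisfy $\rms{U_1},\rms{U_1'}\le\sqrt6\,\|D\|_\sA$ and $\rms u,\rms{u'}\le\sqrt{12}\,\rms D$.
\end{lemma}

\begin{proof}
We prove the first identity; the second follows by the same argument with rows and columns exchanged. Let $P_\perp=I-\Pi-P_Z$, so that $H_f^T=H_f^TP_\perp$. Since $D$ is tangent, $P_\perp D=P_\perp DP_Y'$. Hence
\[
D':=(I-\Pi)D\Pi=B+U+V,
\]
where $B=P_ZD\Pi$, $U=P_\perp DP_A$, and $V=P_\perp DP_K$. Denote a row by $\rho=(x,a,g,e,\alpha,w)$, and put $j=(x',a')$. The matrices $D'$ and $B$ depend on the column only through $(j,g',e')$. The matrix $U$ depends on it only through $j$, and $V$ only through $(g',e')$.

For given $\rho$ and $j$, the pins are exactly the entries with $g'=g$ and $e'=e_*:=e(1-2A_{\rho j})$. Define $U_0(\rho,j)=D'(\rho;j,g,e_*)$. The pins form a union of blocks with fixed coarse coordinates, and on each block $D'$ is an orthogonal projection of $D$. One of the six values of $(g',e')$ is selected, so $\rms{U_0}^2\le6\|D\|_\sA^2$.

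Put $u(\rho)=V(\rho;g,e)-V(\rho;g,-e)$. Then $\rms u^2\le12\rms V^2\le12\rms D^2$, and
\begin{equation}\label{eq:pin}
U(\rho,j)=U_0(\rho,j)+u(\rho)A_{\rho j}-V(\rho;g,e)-B(\rho;j,g,e_*).
\end{equation}

We claim that $H_f^T$ annihilates the last term. Since $H_f$ does not depend on $e$, we may average this term over $e$. Neither the columns of $B$ nor $A_{\rho j}$ depend on $e$, so the average is
\[
\tfrac12\sum_{g'\in\mathbb Z_3}\ \sum_{e'=\pm1}\one[g=g']\,B(\rho;j,g',e') .
\]
For each $j$, this function of $\rho$ lies in the column space of $Z$, which proves the claim.

Now multiply \eqref{eq:pin} by $H_f^T$ on the left and by $P_A$ on the right. The term $V(\rho;g,e)$ does not depend on $j$ and disappears. Since $AP_A=A_0$ and $H_f^TUP_A=H_f^TDP_A$, the identity holds with $U_1=U_0P_A$.
\end{proof}

\begin{lemma}\label{lem:min}
$Y_0$ is a strict local minimiser of $\phi$ among matrices of rank at most $r$.
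\end{lemma}

\begin{proof}
Let $Y_0+D$ have rank at most $r$, with $D$ small. In bases of singular vectors of $Y_0$, the Schur complement of the leading $r\times r$ block vanishes:
\[
D_{22}=D_{21}(\Sigma+D_{11})^{-1}D_{12}.
\]
So $D$ is tangent up to a second-order term. By \eqref{eq:normal}, $\langle H,D\rangle=\langle H,DY_0^+D\rangle$ up to a third-order term. Since $\phi$ is quadratic near $Y_0$, the difference $(\phi(Y_0+D)-\phi(Y_0))/p$ agrees to second order with
\[
\mathcal Q(D)=\tfrac12\rms D^2+\tfrac1{2\theta}\|D\|_\sA^2+\langle H,DY_0^+D\rangle .
\]
It suffices to show that $\mathcal Q(D)>0$ for every tangent $D\neq0$. We have $Y_0^+=K_1^++Z^++\delta^{-1}A_0^+$, and we bound three contributions.

First, by \eqref{eq:norms} and the choice of $\xi$,
\[
|\langle H,D(K_1^++Z^+)D\rangle|\le\xi C_1\rms D^2=0.05\rms D^2 .
\]

Second, let $P_c$ project onto the column space of the symmetric matrix $H_c$. The blocks $P_cDP_A$ and $P_ADP_c$ are orthogonal to each other, so
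\[
\delta^{-1}|\langle H_c,DA_0^+D\rangle|\le\frac{\|H_c\|}{\delta\sigma_0}\rms{P_cDP_A}\rms{P_ADP_c}\le0.3\rms D^2 .
\]

Third, by Lemma~\ref{lem:pins} and cyclicity of the trace,
\begin{align*}
\langle H_f,DA_0^+D\rangle
&=\big\langle H_f,(U_1+\diag(u)A_0)\,A_0^+\,(U_1'+A_0\diag(u'))\big\rangle\\
&=\big\langle H_f,\ U_1A_0^+U_1'+U_1\diag(u')+\diag(u)U_1'+\diag(u)A_0\diag(u')\big\rangle .
\end{align*}
The first of the four terms is at most $6\xi\sigma_0^{-1}\|D\|_\sA^2$ in absolute value. By \eqref{eq:rows}, each of the next two is $O(\Theta)\|D\|_\sA\rms D$. The last is at most $\|H_f\circ A_0\|\rms u\rms{u'}$ in absolute value. Since $d\ge3$, we have $\Theta/\delta=O(q^{d+2})$, and so
\begin{align*}
\delta^{-1}|\langle H_f,DA_0^+D\rangle|
&\le O(q^{2d+6})\|D\|_\sA^2+O(q^{d+2})\|D\|_\sA\rms D+O(q^{-1})\rms D^2\\
&\le O(q^{2d+6})\|D\|_\sA^2+O(q^{-1})\rms D^2 .
\end{align*}
As $1/(2\theta)\ge q^{2d+7}/4$, we obtain $\mathcal Q(D)\ge0.1\rms D^2$ for large $q$.
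\end{proof}

\subsection{The Final Step}\label{sec:final}

We return to the usual matrix conventions and pass to the sampled objective. For $n$ a multiple of $N$, the $n\times n$ \emph{enlargement} of an $N\times N$ matrix replaces each entry by a constant square block.

\begin{theorem}\label{thm:lower}
For each integer $d\ge3$ there are $\xi>0$ and $q_0$ with the following property. Let $q\ge q_0$ be prime and let $0<p\le q^{-2d-7}$. Then there are a width $r\ge q^{4d+1}/2$, a number $c>0$, and a square matrix $X_0$ with entries in $(0,1)$ and rank at most $1500d+45$, such that the following holds.

Let $X$ be the $n\times n$ enlargement of $X_0$, sampled at rate $p$, and let $0<\mu=o(n)$. For all large $n$, with probability at least $1-e^{-2n}$, there is an open set $\sT$ of pairs $(L,R)$ of width $r$ such that:
\begin{enumerate}
\item[(a)] $\sT$ contains a local minimiser of $f$ and a Frobenius ball of radius $c\sqrt n$;
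\item[(b)] $\err\ge\xi/4$ throughout $\sT$, whereas $\err=o(1)$ at every global minimiser of $f$;
\item[(c)] MACO started in $\sT$ stays in $\sT$, whichever coordinates it updates.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $X_0,Y_0,r,\xi$ as above. From now on, $p$ and $q$ are fixed and constants may depend on them. By Lemma~\ref{lem:min} and compactness, there are $\varrho\in(0,\xi/4]$ and $\eta>0$ such that $\phi(M)\ge\phi(Y_0)+4\eta$ whenever $\rank M\le r$ and $\rms{M-Y_0}=\varrho$.

For an $n\times n$ matrix $Y$, let $\bar Y$ be the $N\times N$ matrix of its block averages. Then $\rank\bar Y\le\rank Y$. By Jensen's inequality,
\[
\Phi(Y)\ge n^2\phi(\bar Y),\qquad\|Y-X\|_F\ge n\rms{\bar Y-X_0},
\]
with equality if $Y$ is an enlargement.

Assume the event of Lemma~\ref{lem:sample}, and let $\rank Y\le r$. Both $F$ and $\Phi$ vanish at $X$, and the segment from $X$ to $Y$ consists of matrices of rank at most $2r$. Integrating along it and using $\nu=o(n)$ gives
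\begin{equation}\label{eq:close}
|F(Y)-\Phi(Y)|\le\nu\sqrt{2r}\,\|Y-X\|_F\le\nu\sqrt{4r\Phi(Y)/p}=o(1)\big(n^2+\Phi(Y)\big),
\end{equation}
uniformly in $Y$. Define
\[
\sT=\big\{(L,R):\ \rms{\overline{LR}-Y_0}<\varrho,\quad f(L,R)<n^2(\phi(Y_0)+2\eta)\big\}.
\]
If $\rms{\overline{LR}-Y_0}=\varrho$, then \eqref{eq:close} gives $f(L,R)\ge n^2(\phi(Y_0)+3\eta)$ for large $n$. Hence a path that starts in $\sT$, and on which $f$ never exceeds its initial value, stays in $\sT$. This proves (c).

The enlargement of $Y_0$ has a factorisation $L_0R_0$ with $\|L_0\|_F,\|R_0\|_F=O(\sqrt n)$. Within distance $c\sqrt n$ of $(L_0,R_0)$, for $c\le1$, the product moves by $O(cn)$. There we have $\Phi(LR)\le n^2(\phi(Y_0)+O(c))$, and the regulariser is $o(n^2)$. By \eqref{eq:close}, this ball lies in $\sT$ if $c$ is small. Since $f$ is coercive, it attains its minimum on the closed set $\{\rms{\overline{LR}-Y_0}\le\varrho\}$. The minimiser lies in the open set $\sT$, which proves (a).

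On $\sT$, Lemma~\ref{lem:X} gives $\err\ge\rms{Y_0-X_0}-\varrho\ge\xi/4$. On the other hand, a balanced factorisation of $X$ shows that $\min f=O(\mu n)=o(n^2)$. By \eqref{eq:close}, every global minimiser has $\Phi(LR)=o(n^2)$, and so $\err=o(1)$. This proves (b).
\end{proof}

\section{The Critical Width and a Discussion}

Fix $\mu>0$ and $\varepsilon\in(0,1)$. Call a width $r\ge s$ \emph{unsafe} if, for arbitrarily large $n$, there is an $X\in[0,1]^{n\times n}$ of rank at most $s$ for which, with probability at least $\frac12$, $f$ has a local minimiser with $\err>\varepsilon$. The \emph{critical width} $W(s,p,\varepsilon)$ is the supremum of the unsafe widths, or $0$ if there are none.

\begin{corollary}\label{cor}
For all $s$, $p$, and $\varepsilon$,
\[
W(s,p,\varepsilon)\le\Big(\frac{13\sqrt s}{\varepsilon p}\Big)^{2-\frac4{s+2}} .
\]
For each $s\ge5000$ there are $\varepsilon_s,p_s>0$ such that, for $\varepsilon<\varepsilon_s$ and $p<p_s$,
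\[
W(s,p,\varepsilon)\ge p^{-2+10^4/s}.
\]
\end{corollary}

\begin{proof}
For a width above the first bound, the first term in Theorem~\ref{thm:upper} is less than $\varepsilon$, and the second tends to zero as $n\to\infty$.

For the second bound, take $d=\lfloor(s-45)/1500\rfloor\ge3$ and $\varepsilon_s=\xi/4$. By Bertrand's postulate, for small $p$ there is a prime $q\ge q_0$ between $\frac12p^{-1/(2d+7)}$ and $p^{-1/(2d+7)}$. Theorem~\ref{thm:lower} gives an unsafe width
\[
r\ge2^{-4d-2}\,p^{-2+13/(2d+7)} .
\]
Since $2d+7>s/750$, we have $13/(2d+7)<10^4/s$, and the constant factor is absorbed when $p$ is small.
\end{proof}

The matrices in Theorem~\ref{thm:lower} are enlargements of one fixed matrix, so their incoherence and condition number do not depend on $n$. They therefore fall under the positive results of \cite{GJZ} for large $n$. It is the penalties for valid bounds that create the bad minima.

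Three restrictions should be kept in mind. The dimensions tend to infinity before $p$ tends to zero. The lower bound concerns the particular widths constructed, and we do not claim that every smaller width is unsafe. Finally, the two sides of Corollary~\ref{cor} concern a fixed accuracy: Theorem~\ref{thm:upper} does not exclude spurious minima of smaller error.

\section{Conclusions}

We have bounded the width that matrix completion needs once the obvious bounds are enforced by squared penalties. For large fixed rank $s$ and a small fixed error tolerance, it is $p^{-2+\Theta(1/s)}$. Several questions remain.

\begin{itemize}
\item The exact exponent: Is $2-4/(s+2)$ the right exponent, perhaps after shifting $s$ by a constant? Our construction says nothing about small ranks.
\item Initialisation: The trap in Theorem~\ref{thm:lower} contains a ball whose radius has the same order in $n$ as the norm of the factors. We do not know whether a random initialisation can lead into such a trap.
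\item Weighting: The imbalance behind the construction is that every unobserved entry carries a penalty of full weight, while only a fraction $p$ of the entries carry data. Multiplying the penalties by $p$ makes the condition number of the expected loss at most $2$. It would be useful to know whether this preserves the benefits observed in \cite{MRT}.
\end{itemize}

\end{document}
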